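# Beyond Swap Tracking: One Padded Softmax DeltaFormer Head Captures PL

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer adds a kernelized delta rule to attention. Its main theorem shows that one head with a rounding kernel tracks exchanges of objects. This task is $NC^1$-hard but lies in logarithmic space, while the stated upper bound for the architecture is $NC^2$. We close this gap when each head is evaluated exactly and its output is rounded to logarithmic precision. The answer is $PL$, unbounded-error probabilistic logarithmic space.

First, the original head solves a $PL$-complete tracking problem once its gate is any fixed rational in $(0,1)$. Second, given polynomially many blank tokens and a $TC^0$-computable positional encoding, one softmax head with no feed-forward network computes any $GapL$ function, such as the integer determinant, up to scaling and rounding. For languages in $NL$, this head needs only logarithmic-precision floating point. Third, constant-depth DeltaFormers with logspace-computable components stay within $PL$, so under polynomial padding one head is as expressive as the whole architecture. Finally, normalization is necessary for this collapse. One layer with an unnormalized recurrence kernel and logarithmic-precision outputs needs value dimension $\Omega(n/\log^2 n)$ to solve indexing on $n$ bits, however much padding it receives.

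## 1 Introduction

The parallelism of the Transformer limits what it can compute. At constant depth and logarithmic precision, it recognizes only languages in uniform $TC^0$ [3, 4], even with polynomially many blank tokens appended to its input [5]. Tracking a permutation of five objects is already out of reach unless $TC^0=NC^1$.

The delta rule offers a way past this limit. Xu et al. [1] combine it with a kernel to obtain *DeltaFormer* (see also [2]). Their Theorem 1 shows that one head of dimension $O(\log m)$ tracks exchanges among $m$ objects, provided its kernel rounds inner products to nearby integers. They also observe that the model lies in $NC^2$.

Several classes lie between these two bounds:
$$TC^0\subseteq NC^1\subseteq PNC^1\subseteq L\subseteq NL\subseteq PL\subseteq NC^2 .$$
Exchange tracking is in $L$ even when $m$ grows, so it cannot show that the model reaches any higher class. The theorem also does not cover the softmax kernel, which is the one used in the implementation listed in [1]. How far does DeltaFormer reach, and how much of that can one softmax head achieve?

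We answer both questions by treating a head as a device for counting paths. Our contributions are:

- We extend Theorem 1 of [1], with the same assumptions and keys, from certain exchanges to random ones. In exact arithmetic and without padding, this raises the problem solved from one in $L$ to a $PL$-complete one (Theorem 1).
- We replace the rounding kernel by softmax. With polynomial padding and a problem-specific $TC^0$ positional encoding, one head computes any $GapL$ function from the raw input bits. It decides any $NL$ language in logarithmic-precision floating point (Theorem 2).
- We prove the matching upper bound for constant depth, logspace-computable components, and heads that are evaluated exactly and then rounded to logarithmic precision. With polynomial padding, one softmax head and the full architecture both recognize exactly $PL$ (Theorem 3).
- We prove, without complexity assumptions, that no narrow layer with an unnormalized recurrence kernel and logarithmic-precision outputs has this power (Theorem 4).

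## 2 Related Work

**Circuit Complexity** Suitably defined padded Transformers capture exactly $TC^0$ [5, 6]. Merrill et al. [7] place fixed-size linear RNNs in $PNC^1$ and show that DeltaNet and RWKV-7 solve $PNC^1$-complete problems. They also place logarithmic-precision nonlinear RNNs in $L$. Composing permutations of a growing set is $L$-complete [8], and Aaronson et al. [9] study deterministic and random exchanges as models of computation. The connection between matrix inversion, determinants and path counting is classical [10, 11, 12]. Our upper bound combines it with Ogihara's collapse of the $PL$ hierarchy [13].

**Model Architecture** DeltaNet [14] is the linear-kernel case of DeltaFormer. Realizing an exchange by one delta-rule step appears in [15, 16]. Fagnou et al. [17] use the resolvent of a softmax matrix for entity tracking and interpret it as a sum over paths. Xu et al. give the same interpretation, with experiments on reachability in acyclic graphs [1, Section 4.2]. Neither work determines a complexity class for its model.

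**Understanding Attention** We borrow three techniques. Storing input-independent wiring in positional encodings follows [18, 6]. Selecting several positions with keys on a moment curve follows Sanford et al. [19]. Our lower bound adapts the parameter-counting argument of Kozachinskiy et al. [20] for indexing. The new step is to read the input through the *denominator* of the softmax inside the recurrence, which removes the need for a separate lookup layer.

## 3 Method

### 3.1 Re-examining DeltaFormer from the Perspective of Path Counting

A DeltaFormer head [1, Eqs. 8–9] on $T$ tokens computes
$$u_t=\alpha_tv_t-\beta_t\sum_{i<t}\kappa_1(k_i,w_t)\,u_i,\qquad o_t=\sum_{i\le t}\kappa_2(k_i,q_t)\,u_i. \tag{1}$$
A softmax kernel is the exponential of the inner product, normalized over the range of the sum. Write $A_{ti}=\beta_t\kappa_1(k_i,w_t)$ for $i<t$ and $B_{ti}=\kappa_2(k_i,q_t)$ for $i\le t$, with all other entries zero. Let $V$ have rows $\alpha_tv_t$. Then
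$$O=B(I+A)^{-1}V=\sum_{j=0}^{T-1}B(-A)^jV. \tag{2}$$
Each output is therefore a signed sum over paths through the sequence.

A function is in $\#L$ if it counts the accepting paths of a nondeterministic logspace machine that halts in polynomial time. It is in $GapL$ if it counts the accepting paths minus the rejecting paths. A language is in $PL$ if some probabilistic logspace machine accepts exactly its members with probability above $1/2$. We use two published facts.

**Fact 1** ([11, 12]) *A language is in $PL$ if and only if it equals $\{x:F(x)>0\}$ for some $F\in GapL$. The class $GapL$ contains the integer constants and is closed under addition and subtraction. It contains the determinant, and any specified entry of an iterated product, of integer matrices given in binary.*

**Fact 2** ([13]) *$PL^{PL}=PL$, where oracle queries are written deterministically (the Ruzzo–Simon–Tompa convention).*

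### 3.2 Beyond the Expressivity of Certain Exchanges

We begin with the head of [1] and restate its two hypotheses as one.

**Assumption 1** *There are unit vectors $z_1,\dots,z_m\in\mathbb R^d$ with $|z_a^\top z_b|\le\epsilon<1/8$ for $a\ne b$. The function $f$ satisfies $f(y)=j$ whenever $j\in\{-1,0,1,2\}$ and $|y-j|\le4\epsilon$.*

Dimension $d=O(\log m)$ suffices [1].

**Theorem 1** *Under Assumption 1, evaluate (1) exactly with $\kappa_1(x,y)=\kappa_2(x,y)=f(x^\top y)$, $w_t=k_t$ and $\alpha_t=\beta_t$. For $t\le m$, take $k_t=z_t$ and $\beta_t=1$, and let $v_t$ be the initial content of slot $t$. For $t>m$, take*
$$k_t=z_{a_t}-z_{b_t}\quad(a_t>b_t),\qquad v_t=0,\qquad \beta_t=p_t\in[0,1].$$

*(a) Suppose step $t$ exchanges slots $a_t$ and $b_t$ with probability $p_t$, independently of the other steps. At every time $t\ge m$, the query $z_j$ returns the expected content of slot $j$.*

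*(b) Let $\mathrm{SWAP}_p$ be the following problem: given initial contents in $\{-1,0,1\}$, a list of pairs and a slot $j$, decide whether the final output is positive when every $p_t=p$. For every fixed rational $p\in(0,1)$, $\mathrm{SWAP}_p$ is $PL$-complete under uniform $TC^0$ many-one reductions. In contrast, $\mathrm{SWAP}_1\in L$.*

Theorem 1 of [1] is the case $p_t=1$ of part (a). The proof is in Appendix B.

### 3.3 Beyond the Rounding Kernel

In Theorem 1 the kernel is specially chosen, and each token names the slots it acts on. We now use softmax and give the head only raw bits.

An input $x\in\{-1,1\}^n$, with $n\ge1$, is presented as
$$x_1\cdots x_n\ \#\ \square\cdots\square,$$
of total length $T=T(n)$. Each token is embedded as a pair $(s_t,v_t)$. A bit $\sigma$ becomes $(\sigma,0)$, the separator $\#$ becomes $(0,1)$, and a blank $\square$ becomes $(0,0)$.

**Definition 1** *A* plain head *is (1) with softmax for both kernels, $\alpha_t=\beta_t=1$, the scalar values $v_t$ above, and keys*
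$$k_t=(1,t,t^2,t^3,t^4,s_t).$$
*Its queries $w_t,q_t\in\mathbb Z^6$ depend only on $t$. They have $O(\log(t+1))$ bits and are computable in uniform $TC^0$ from $1^t$.*

All these vectors are coordinate projections of a token embedding plus a positional encoding. There is no feed-forward network, and neither the weights nor the encoding depend on the input length.

**Theorem 2** *For every $F\in GapL$ there are a plain head and polynomials $D=D(n)$ and $T=T(n)>2D$ with the following properties.*

*(a) In exact arithmetic, $|4^Do_T-F(x)|\le\frac14$ for every $x$.*

*(b) Suppose $F\in\#L$, and multiply each term on the right-hand sides of (1) by an arbitrary factor in $[1-\frac1{4T},1+\frac1{4T}]$. Then*
$$\tfrac34F(x)-\tfrac14\le4^Do_T\le\tfrac43F(x)+\tfrac14 .$$
*In particular, every $NL$ language is decided by comparing the output of a plain head with $\frac38 4^{-D}$, in floating point with $O(\log T)$ bits of mantissa and exponent.*

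The proof is in Appendix C. The obstacle is that a blank token in the first layer does not know the input, so its query cannot branch on it. We let such a token attend to an earlier blank and to one input position. If the bit there has the desired sign, its score is low and the token reads the earlier blank. Otherwise the bit takes almost all the attention, and since input tokens have $u=0$, the token reads zero. Normalization thus multiplies an intermediate result by an input literal. It can do so for the same bit any number of times.

### 3.4 The Exact Expressivity of DeltaFormer

A general network has a constant number of layers. Each layer computes the matrices $A,B,V$ of its heads from the current hidden state and evaluates (2). It then computes the next hidden state from the old one and the head outputs. The network accepts if a designated final entry is positive.

**Assumption 2** *The embedding and the two maps in each layer are computable in logarithmic space on dyadic rationals written in binary. Each head evaluates (2) exactly and then rounds. That is, the rest of the network sees an output entry $o$ only through the signs of $o-\theta$, where $\theta$ ranges over polynomially many dyadic thresholds computable in logarithmic space from $1^n$.*

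This allows polynomial width, polynomially many heads, and any kernels, gates, feed-forward networks and normalizations with logspace implementations. It covers rounding to fixed-point or floating-point formats with $O(\log T)$ bits.

**Theorem 3** *For a language $\mathcal L$ of nonempty bit strings, the following are equivalent.*

1. *$\mathcal L\in PL$.*
2. *For some polynomial $T$, a plain head has $o_T\ge2^{-T}$ on members of $\mathcal L$ and $o_T\le-2^{-T}$ on non-members.*
3. *A constant-depth DeltaFormer satisfying Assumption 2 recognizes $\mathcal L$ with polynomial padding.*

The proof is in Appendix D. It follows that every language recognized by such a network reduces to $\mathrm{SWAP}_{1/2}$. Within this model, the class $PL$ in Theorem 1(b) cannot be improved.

#### 3.4.1 Re-examining the Assumptions

Could the rounding kernel replace softmax in Theorem 2? Call a layer *pairwise* if, for each input length, every head satisfies three conditions:

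- $A_{ti}$ depends only on $t$, $i$ and the tokens at those two positions.
- Row $t$ of $V$ depends only on $t$ and the token there.
- $B$ has the same pairwise form as $A$, or is obtained by normalizing the rows of positive weights of that form.

This includes the head of Theorem 1 in any key dimension, every other unnormalized $\kappa_1$, and ordinary softmax attention. Let $\mathrm{INDEX}$ consist of the strings $yz$ with $|y|=k$ and $|z|=2^k$ in which the bit of $z$ addressed by $y$ is $1$.

**Theorem 4** *Consider one pairwise layer in exact real arithmetic, with total value dimension $d_v$ over all heads and any amount of padding. Suppose its last-position outputs are compared with $K\ge1$ fixed thresholds, and the resulting signs determine membership in $\mathrm{INDEX}$ at length $n=k+2^k$. Then*
$$d_v\ge\frac{2^k}{(2k+2)\log_2(2^{k+1}K+1)}.$$
*For $K=n^{O(1)}$, this gives $d_v=\Omega(n/\log^2n)$.*

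The proof is in Appendix E. Since $\mathrm{INDEX}\in L$, a padded plain head recognizes it with $d_v=K=1$.

**Space Cost Analysis** For fixed rational $p$ and contents in $\{-1,0,1\}$, each cached value in Theorem 1 has $O(T)$ bits. Our $PL$ results thus use more precision inside the head than certain exchanges do. Theorem 2(b) stores seven numbers of $O(\log T)$ bits per token, so it reaches $NL$ with a cache of $O(T\log T)$ bits.

## 4 Discussion

**Expressivity.** A Transformer with the same padding and positional encoding remains in uniform $TC^0$. One plain head therefore exceeds it whenever $TC^0\ne PL$, which is implied by the hypothesis $TC^0\ne NC^1$ used in [1]. If $L\ne NL$, the floating-point head also recognizes languages beyond the linear RNNs and logarithmic-precision nonlinear RNNs of [7].

**Normalization.** Xu et al. found experimentally that normalizing $\kappa_1$ hurts exchange tracking. Theorems 2 and 4 show that it also adds expressive power, because it lets a third token control the weight between two others.

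## 5 Limitations

The $PL$ characterization evaluates each head exactly before rounding, and it does not cover networks that exploit rounding inside the recurrence. With logarithmic-precision floating point throughout, we prove only that $NL$ is reached. Theorems 2 and 3 use polynomial padding and a positional encoding tailored to the problem. Their outputs can be exponentially small. Apart from Theorem 4, the separations between architectures are conditional. We report no experiments and make no claim about learning.

## 6 Conclusion

A fractional gate turns the exchange-tracking head of DeltaFormer into a solver for a $PL$-complete problem. Under Assumption 2, no constant-depth DeltaFormer goes beyond $PL$, and with polynomial padding one softmax head reaches all of it. Normalization in the recurrence is what allows a single narrow layer to do so.

## References

[1] M. Xu, T. Ao, J. He, J. Lu, G. Shi, S. Zhong. DeltaFormer: Unlock the state space of Transformer. NeurIPS, 2025.

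[2] S. Zhong, M. Xu, T. Ao, G. Shi. Understanding Transformer from the perspective of associative memory. arXiv:2505.19488, 2025.

[3] W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. TACL, 2023.

[4] D. Chiang. Transformers in uniform $TC^0$. TMLR, 2025.

[5] W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. NeurIPS, 2025.

[6] A. Svete, W. Merrill, R. Cotterell, A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.

[7] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML, 2026.

[8] S. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. J. Algorithms, 1987.

[9] S. Aaronson, A. Bouland, G. Kuperberg, S. Mehraban. The computational complexity of ball permutations. STOC, 2017.

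[10] S. Cook. A taxonomy of problems with fast parallel algorithms. Information and Control, 1985.

[11] E. Allender, M. Ogihara. Relationships among PL, #L, and the determinant. RAIRO Theoretical Informatics and Applications 30(1), 1996.

[12] M. Mahajan, V. Vinay. Determinant: Combinatorics, algorithms, and complexity. Chicago J. Theoretical Computer Science, 1997.

[13] M. Ogihara. The PL hierarchy collapses. SIAM J. Computing 27(5), 1998.

[14] I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.

[15] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[16] B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.

[17] E. Fagnou, P. Caillon, B. Delattre, A. Allauzen. Chain and causal attention for efficient entity tracking. EMNLP, 2024.

[18] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. ICLR, 2024.

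[19] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.

[20] A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

[21] N. Higham. Accuracy and Stability of Numerical Algorithms, 2nd ed. SIAM, 2002.

[22] W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. JCSS, 2002.

## A A Normal Form for Path Counting

Let $F\in GapL$. Take a machine for $F$ with at most two moves per step, and let $D\ge2$ be an even polynomial bound on its running time. Encode its configurations on inputs of length $n$ by $0,\dots,N-1$, where $N=n^{O(1)}$ is a power of two. Let $c_0$ be the initial configuration. The machine can keep its input position in a counter, so we may assume that each configuration $c$ scans a position $\iota(c)\in\{1,\dots,n\}$.

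Include a null configuration. For each scanned bit $\sigma$, give $c$ two successors $\delta(c,\sigma,0)$ and $\delta(c,\sigma,1)$, with these conventions:

- A missing move leads to null.
- A halting configuration has itself and null as successors.
- Null and all invalid codes have only null successors.

Set $g_0(c)=1$ for accepting $c$, $g_0(c)=-1$ for rejecting $c$, and $g_0(c)=0$ otherwise. Define
$$g_\ell(c)=g_{\ell-1}\big(\delta(c,x_{\iota(c)},0)\big)+g_{\ell-1}\big(\delta(c,x_{\iota(c)},1)\big). \tag{3}$$
By induction, $g_\ell(c)$ is the signed number of paths from $c$ that halt within $\ell$ steps. Hence $g_D(c_0)=F(x)$. For $F\in\#L$, we use a machine whose accepting paths $F$ counts, and set $g_0=0$ on rejecting configurations.

The maps $\iota,\delta,g_0$ do not depend on $x$. They inspect and locally edit codes of $O(\log n)$ bits, so they are computable in uniform $TC^0$ given $1^n$.

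## B Proof of Theorem 1

We first isolate what Assumption 1 provides, which is essentially Lemma 1 of [1]. Let $e_a$ denote the standard basis of $\mathbb R^m$. Put $\mathcal R=\{e_a\}\cup\{e_a-e_b:a>b\}$ and $k(r)=\sum_ar_az_a$.

**Lemma 1** *For all $r,r'\in\mathcal R$, we have $f(k(r)^\top k(r'))=r^\top r'$.*

### B.1 Proof of Lemma 1

The value $r^\top r'=-2$ would require $r'=-r$, which the ordering excludes. So $r^\top r'\in\{-1,0,1,2\}$. Moreover,
$$|k(r)^\top k(r')-r^\top r'|=\Big|\sum_{a\ne b}r_ar'_b\,z_a^\top z_b\Big|\le\epsilon\|r\|_1\|r'\|_1\le4\epsilon .$$
Assumption 1 gives the claim. ∎

### B.2 Proof of Part (a)

Write $k_t=k(r_t)$ and $X_t[a]=\sum_{i\le t}(r_i)_a\,u_i$. By Lemma 1, every $r\in\mathcal R$ satisfies
$$\sum_{i\le t}f(k_i^\top k(r))\,u_i=\sum_ar_aX_t[a].$$
In particular, the query $z_j$ returns $X_t[j]$.

For $t\le m$ we have $u_t=v_t$, so $X_m$ lists the initial contents. For $t>m$, with $(a,b,p)=(a_t,b_t,p_t)$, we have $u_t=-p(X_{t-1}[a]-X_{t-1}[b])$. Therefore
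$$X_t[a]=(1-p)X_{t-1}[a]+pX_{t-1}[b],\qquad X_t[b]=pX_{t-1}[a]+(1-p)X_{t-1}[b], \tag{4}$$
and the other slots are unchanged. By independence, the expected contents obey the same recurrence. ∎

### B.3 Proof of Part (b)

**Membership.** Multiplying each linear map (4) by the denominator of $p$ gives an integer matrix and preserves signs. Fact 1 then gives $\mathrm{SWAP}_p\in PL$. For $p=1$, follow slot $j$ backwards through the list, storing one slot number. This uses logarithmic space.

**Hardness.** Put $\lambda=p(1-p)>0$. A slot is *fresh* if it starts at $0$ and has not yet been used. By (4), the following gadgets act on expected contents as stated.

- *Fork.* Let $a$ hold $y$, and let $b,b',j$ be fresh. Apply the pairs $(a,b)$, $(a,b')$, $(b,j)$ in order. Both $b$ and $b'$ now hold $\lambda y$.
- *Join.* Let distinct slots $a,a'$ hold $y,y'$, and let $b,j$ be fresh. After $(a,b)$ and $(a',j)$, slot $b$ holds $py$ and slot $a'$ holds $(1-p)y'$. After $(b,a')$, slot $b$ holds $\lambda(y+y')$.

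Let $\mathcal L=\{x:F(x)>0\}$ with $F$ as in Appendix A, and put $h=\log_2(2N)$. We construct slots $R(\ell,c)$ that hold $\lambda^{(h+1)\ell}g_\ell(c)$ after round $\ell$. Initialize $R(0,c)$ to $g_0(c)$ and all other slots to $0$.

In round $\ell$, first apply a complete binary tree of forks of depth $h$ to each $R(\ell-1,c)$. Label the $2N$ leaves of each tree by the pairs in $\{0,\dots,N-1\}\times\{0,1\}$. Each leaf holds $\lambda^h$ times the root's former content.

Then, for each $c$, join leaf $(c,0)$ of the tree of $\delta(c,x_{\iota(c)},0)$ with leaf $(c,1)$ of the tree of $\delta(c,x_{\iota(c)},1)$. Call the output slot $R(\ell,c)$. No leaf is used twice, so (3) gives the invariant.

At the end, $R(D,c_0)$ holds $\lambda^{(h+1)D}F(x)$, which is positive exactly when $x\in\mathcal L$. Slots and exchanges are indexed by $O(\log n)$-bit tuples recording the round, the configuration, the tree node and the role in a gadget. Each exchange is determined by its index, the maps $\iota,\delta$, and at most one input bit. The reduction is therefore in uniform $TC^0$. ∎

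## C Proof of Theorem 2

We need one lemma on attention scores and one on perturbations. For positions $a,b$ and $\tau\in\{-1,0,1\}$, let $w(a,b,\tau)\in\mathbb Z^6$ be the coefficient vector for which
$$w(a,b,\tau)^\top k_j=8T\big(\tau s_j-2(j-a)^2(j-b)^2\big). \tag{5}$$
Here $e_j$ denotes the point mass at position $j$, and $\|\cdot\|$ is the maximum absolute row sum.

**Lemma 2** *Take the softmax of (5) over at most $T$ positions, including $a$ and $b$. It is within $2Te^{-8T}$ in $\ell_1$ of the following distribution:*

*(i) $\frac12(e_a+e_b)$, if $\tau=0$, where $a=b$ is allowed;*

*(ii) $e_b$, if $s_a=0$ and $\tau s_b=1$;*

*(iii) $e_a$, if $s_a=0$ and $\tau s_b=-1$.*

**Lemma 3** *Let $A,\hat A$ be strictly lower triangular $T\times T$ matrices, $b,\hat b$ row vectors, and $v$ a column vector, all of norm at most $2$. If $\|A-\hat A\|$ and $\|b-\hat b\|$ are at most $\eta=4Te^{-8T}$, then*
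$$|b(I+A)^{-1}v-\hat b(I+\hat A)^{-1}v|\le2^{-T-2}.$$

### C.1 Proof of Lemma 2

Every $j\notin\{a,b\}$ has score at most $8T(1-2)=-8T$. In case (i), both targets have score $0$. In cases (ii) and (iii), position $a$ has score $0$, and $b$ has score $8T$ and $-8T$ respectively.

So in each case the positions in the claimed support have equal scores, which exceed all others by at least $8T$. The mass outside the support is at most $Te^{-8T}$, and the $\ell_1$ distance is twice that mass. ∎

### C.2 Proof of Lemma 3

Both inverses have norm at most $\sum_{j<T}2^j<2^T$. Put $u=(I+A)^{-1}v$ and $\hat u=(I+\hat A)^{-1}v$. Then $\|\hat u\|\le2^{T+1}$ and $u-\hat u=(I+A)^{-1}(\hat A-A)\hat u$. Hence
$$|bu-\hat b\hat u|\le2\cdot2^T\eta\,2^{T+1}+\eta\,2^{T+1}\le24\,T\,4^Te^{-8T}.$$
This is at most $2^{-T-2}$, because $96\,T(8e^{-8})^T$ is below $1$ at $T=1$ and decreases with $T$. ∎

### C.3 Construction of the Head

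Use Appendix A and put $S(n)=1+N+5DN$. Choose $T(n)=C(n+1)^E$, with integer constants $C,E$ large enough that, for all $n\ge1$,
$$T(n)-T(n-1)\ge S(n),\qquad T(n-1)\ge n+1 .$$
Let *block $n$* be the last $S(n)$ positions up to $T(n)$. Different blocks are disjoint. On inputs of length $n$, block $n$ consists of blanks. Also $T>5D$.

Name the positions of block $n$ in this order: first $Z$, then all $G(0,c)$, and then, for each $\ell=1,\dots,D$, all $P(\ell,c,\sigma)$, all $Q(\ell,c,\sigma)$ and all $G(\ell,c)$. Here $c$ ranges over configurations and $\sigma$ over $\{-1,1\}$. Assign queries as follows, using $T=T(n)$ in (5).

| Position $t$ | Query $w_t$ |
|---|---|
| $Z$ | $w(n+1,n+1,0)$ |
| $G(0,c)$ with $g_0(c)=1$ | $w(Z,Z,0)$ |
| $G(0,c)$ with $g_0(c)=-1$ | $w(n+1,n+1,0)$ |
| $G(0,c)$ with $g_0(c)=0$ | $w(1,1,0)$ |
| $P(\ell,c,\sigma)$ | $w\big(G(\ell-1,\delta(c,\sigma,0)),\,G(\ell-1,\delta(c,\sigma,1)),\,0\big)$ |
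| $Q(\ell,c,\sigma)$ | $w\big(P(\ell,c,\sigma),\,\iota(c),\,-\sigma\big)$ |
| $G(\ell,c)$, $\ell\ge1$ | $w\big(Q(\ell,c,-1),\,Q(\ell,c,1),\,0\big)$ |

Set $q_{T(n)}=w(G(D,c_0),G(D,c_0),0)$. All queries not assigned by any block are zero.

Every position named in $w_t$ precedes $t$. To compute the queries from $1^t$, find the block containing $t$, decode the name of $t$, and apply $\iota,\delta,g_0$ and arithmetic on $O(\log t)$-bit integers. These steps are in uniform $TC^0$, so this is a plain head.

### C.4 Proof of Part (a)

Fix $x$ of length $n$, and let $b$ be the last row of $B$. Obtain $\hat A$ by replacing the rows of $A$ in block $n$ by the distributions in Lemma 2, leaving the other rows unchanged. Let $\hat b$ be the point mass at $G(D,c_0)$. Put $\hat u=(I+\hat A)^{-1}v$ and $\hat o=\hat b\hat u$.

The first $n$ values vanish. So $\hat u_1=\dots=\hat u_n=0$ and $\hat u_{n+1}=1$, whatever queries those positions carry. It follows that $\hat u_Z=-1$ and $\hat u_{G(0,c)}=g_0(c)$. For $\ell\ge1$, the table gives
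$$\begin{aligned}
\hat u_{P(\ell,c,\sigma)}&=-\tfrac12\big(\hat u_{G(\ell-1,\delta(c,\sigma,0))}+\hat u_{G(\ell-1,\delta(c,\sigma,1))}\big),\\
\hat u_{Q(\ell,c,\sigma)}&=-\mathbf 1[x_{\iota(c)}=\sigma]\;\hat u_{P(\ell,c,\sigma)},\\
\hat u_{G(\ell,c)}&=-\tfrac12\big(\hat u_{Q(\ell,c,-1)}+\hat u_{Q(\ell,c,1)}\big).
\end{aligned}$$
The middle line uses case (iii) of Lemma 2 when $x_{\iota(c)}=\sigma$. Otherwise it uses case (ii) and $\hat u_{\iota(c)}=0$.

By (3) and induction, $\hat u_{G(\ell,c)}=(-\frac14)^\ell g_\ell(c)$. Since $D$ is even, $\hat o=4^{-D}F(x)$. Lemmas 2 and 3 now give
$$|o_T-\hat o|\le2^{-T-2}\le\tfrac14\,4^{-D}. \qquad ∎$$

### C.5 Proof of Part (b)

Absorb the error factors into the entries of $A,b,v$, obtaining $A',b',v'$. Apply the same factors to $\hat A,\hat b$, obtaining $\hat A',\hat b'$. All norms are at most $\frac54$, and both differences are at most $\frac54\cdot2Te^{-8T}$. By Lemma 3, the perturbed output is within $\frac144^{-D}$ of $\hat o'=\hat b'(I+\hat A')^{-1}v'$.

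Expand $\hat o$ and $\hat o'$ over paths as in (2). Since $g_0\ge0$, every contributing path runs from the separator through $Z$ to $G(D,c_0)$ and has $3D+2$ edges. This number is even, so all contributions are positive. Counting the value and the readout, each contribution acquires $3D+4\le T$ error factors. Their product lies in $[\frac34,\frac43]$. Hence $\frac34\hat o\le\hat o'\le\frac43\hat o$, which gives the stated inequality.

An $NL$ language has the form $\{x:F(x)\ge1\}$ with $F\in\#L$. Then $4^Do_T$ is at least $\frac12$ on members and at most $\frac14$ on non-members.

It remains to check floating point. The scores are polynomially bounded integers, so $O(\log T)$ bits compute them exactly. With unit roundoff $\varepsilon$, the errors in the softmax, products and sums amount to one factor $1+O(T\varepsilon)$ per term [21, Chapter 3]. Taking $\varepsilon$ to be a small multiple of $T^{-2}$ suffices.

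All computed weights are multiples of $2^{-J}$ for some polynomial $J$. By induction, the computed $u_t$ and its partial sums are multiples of $2^{-tJ}$ and have magnitude $2^{O(T)}$. An $O(\log T)$-bit exponent therefore avoids underflow and overflow. ∎

## D Proof of Theorem 3

Call a function $g$ with polynomial output length *$PL$-computable* if the language
$$\{(x,i,a):\text{symbol } i \text{ of } g(x)\text{ is } a\}$$
is in $PL$, where positions past the end carry an end marker. Logspace functions are $PL$-computable.

**Lemma 4** *If $g$ is $PL$-computable and $\mathcal K\in PL$, then $g^{-1}(\mathcal K)\in PL$. Moreover, $PL$-computable functions are closed under composition.*

### D.1 Proof of Lemma 4

Simulate the machine for $\mathcal K$ on $g(x)$, keeping its input position $i$ on the work tape. Obtain each input symbol by deterministically written oracle queries $(x,i,a)$. Fact 2 gives the first claim. For the second, apply the first claim to the map $(x,i,a)\mapsto(g(x),i,a)$ and the symbol language of the outer function. ∎

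### D.2 The Three Implications

**(1) implies (2).** Write $\mathcal L=\{x:F(x)>0\}$ by Fact 1. Apply Theorem 2(a) to $2F-1$, which is a nonzero integer and is positive exactly on $\mathcal L$. The output has the correct sign, and $|o_T|\ge\frac344^{-D}\ge2^{-T}$.

**(2) implies (3).** A plain head has polynomially bounded integer scores. Its softmax weights can therefore be approximated by dyadic rationals to within $2^{-12T}$ in uniform $TC^0$, using Taylor series, iterated multiplication and division [22, 4]. Each row changes by at most $T2^{-12T}\le4Te^{-8T}$. By Lemma 3, the output keeps its sign. The resulting network satisfies Assumption 2 with the single threshold $0$.

**(3) implies (1).** Consider an output entry $o=b(I+A)^{-1}v$, where $b$ is a row of $B$ and $v$ is a column of $V$. Starting from $0$ and applying $u\mapsto v-Au$ exactly $T$ times gives $(I+A)^{-1}v$. Thus, for any threshold $\theta$,
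$$o-\theta=\begin{pmatrix}b&-\theta\end{pmatrix}\underbrace{W\cdots W}_{T\text{ factors}}\begin{pmatrix}0\\1\end{pmatrix},\qquad W=\begin{pmatrix}-A&v\\0&1\end{pmatrix}.$$
Multiplying each factor by a power of two makes it integral and preserves the sign. By Fact 1, given $A,b,v,\theta$, the tests $o>\theta$ and $o<\theta$ are in $PL$. By Fact 2, so is the test $o=\theta$.

The function that appends all these signs to a list of heads and thresholds is therefore $PL$-computable. Under Assumption 2, the network is a composition of a constant number of such functions and logspace functions. Lemma 4 gives $\mathcal L\in PL$. ∎

## E Proof of Theorem 4

We use a standard bound on hyperplane arrangements.

**Lemma 5** *Any $M$ affine functions on $\mathbb R^r$ realize at most $(2M+1)^r$ sign vectors in $\{-,0,+\}^M$.*

### E.1 Proof of Lemma 5

The cases $M=0$ and $r=0$ are immediate. The points sharing a sign vector of the first $M-1$ functions form a convex cell. If the last function splits a cell, then it is nonconstant and its zero hyperplane meets that cell. By induction, at most $(2M-1)^{r-1}$ cells meet this hyperplane, and each splits into at most three. The total is at most
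$$(2M-1)^r+2(2M-1)^{r-1}\le(2M+1)^r. \qquad ∎$$

### E.2 Counting the Data Strings

Fix one value coordinate of one head. Let $Y$ be the first $k$ positions and $R$ the remaining ones. The last token is a separator or a blank, so it does not depend on the input.

By causality, $u_Y$ depends only on $y$. Block substitution gives
$$u_R=(I+A_{RR})^{-1}(V_R-A_{RY}u_Y).$$
Since the layer is pairwise, $A_{RR}$ and $V_R$ depend only on $z$, and column $i$ of $A_{RY}$ depends only on $z$ and $y_i$. Before normalization, the readout weight of $i\in Y$ depends only on $y_i$, and the weights on $R$ depend only on $z$. The output therefore has the form
$$o(y,z)=\frac{c(z)+\sum_{i=1}^k\gamma_i(z,y_i)\,u_i(y)}{\nu(y)+c'(z)},$$
with positive denominator. For an unnormalized readout, $\nu=1$ and $c'=0$.

Collect the dependence on $z$ in the vector
$$\xi(z)=\big(c(z),\,c'(z),\,(\gamma_i(z,-1),\gamma_i(z,1))_{i\le k}\big)\in\mathbb R^{2k+2}.$$
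For fixed $y$ and $\theta$, clearing the denominator shows that $o(y,z)-\theta$ has the sign of an affine function of $\xi(z)$. There are $2^kK$ such functions. By Lemma 5, their table of signs takes at most $(2^{k+1}K+1)^{2k+2}$ values as $z$ varies.

The tables of all $d_v$ coordinates together determine the answer at every address $y$, and hence determine $z$. Therefore
$$2^{2^k}\le(2^{k+1}K+1)^{(2k+2)d_v}.$$
Taking logarithms proves the theorem. ∎
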